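\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\e}{\epsilon}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\nb}{\bar{n}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}

\begin{document}
\title{Coherent-State Codes within $O(1)$ Bits of Optimal on the Pure-Loss Optical Channel via\\ Polynomial-Size Quantum Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse superposition codes achieve the capacity of the Gaussian channel with efficient decoding, but their guarantees at a given block length fall far short of the best code of that length. We show that on the pure-loss optical channel, the quantum Gaussian channel without thermal noise, efficient decoding costs only a bounded number of bits per block. Fix the error probability $\e$, and let each codeword deliver at most $P$ photons per mode on average. The largest coherent-state code on $n$ modes then carries $n\mathcal{C}-\sqrt{nP}\ln(1+1/P)\,Q^{-1}(\e)+O(1)$ nats, where $\mathcal{C}$ is the Holevo capacity. We give a random construction that attains this expression with a polynomial-time encoder and a decoder that is a quantum circuit of polynomial size. As in a sparse superposition code, a message selects one column from each section of a Gaussian design matrix. The codeword, however, is the vector orthogonal to the selected columns. For any $\e\le 1/2$, the construction comes within $O(\log(n/\e))$ bits of the optimum, both for coherent states and for arbitrary input states with a maximum photon number.
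\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper is about codes for the pure-loss optical channel that have polynomial complexity, yet are almost as large as any code with the same length and error probability. The channel acts on coherent states (laser pulses) of $n$ modes according to
\be
\ket{\alpha}\mapsto\ket{\sqrt{\eta}\,\alpha},\qquad \alpha\in\C^n,
\label{eq:channel}
\ee
where $\eta\in(0,1]$ is the transmissivity. Every codeword must satisfy $\eta\norm{\alpha}^2\le nP$. Heterodyne detection of each mode turns \eqref{eq:channel} into a complex additive white Gaussian noise (AWGN) channel of capacity $\ln(1+P)$. Joint measurements do better, and the capacity of \eqref{eq:channel} is \cite{GGLMSY}
\be
\mathcal{C}=g(P):=(1+P)\ln(1+P)-P\ln P .
\ee

For the AWGN channel, Barron and Joseph introduced sparse superposition codes (SPARCs) \cite{JB12,JB14}, and Rush, Greig and Venkataramanan \cite{RGV} proved that they achieve capacity under approximate message passing (AMP) decoding. A central concern of that work is performance at finite block lengths. The best code of length $n$ backs off from capacity by a number of bits of order $\sqrt n$, with a coefficient determined by the channel dispersion \cite{PPV}. The back-off guaranteed for the AMP decoder is almost linear in $n$ \cite{RV}.

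Here we keep the design matrix of a SPARC and change the way a codeword is formed from it. On the channel \eqref{eq:channel}, the resulting \emph{sparse nulling codes} have polynomial complexity, and their size is within a constant factor of that of the best coherent-state code. Thus they attain the capacity, the dispersion, and the logarithmic third-order term (whose coefficient is zero).

\subsection{Tree Search with Non-commuting Tests}
A codeword in our construction is orthogonal to $n-1$ columns of the design matrix, one from each section. If the first $t$ columns are guessed correctly, the received light has no photons in the $t$ modes they span. A correct guess therefore passes a vacuum test \emph{with certainty}. The chance that a random guess passes is a ratio of dimensions, which depends only on $t$ and the total number of received photons. There is no local noise that could slow down a tree search, so the tree can branch as fast as the dimensions allow while the list of survivors stays short.

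The obstacle is that tests on different branches do not commute, and the receiver has one copy of the state. We avoid recording test outcomes by writing the whole search as a triangular linear system. A bound on an operator version of the list size shows that this system has polynomial condition number. Solving it coherently correlates the received state with all the codewords at once.

\subsection{Contributions of the Paper}
\begin{itemize}
\item We introduce sparse nulling codes, and give a decoder for any set of pure states that is organized by a tree of nested tests (Lemma \ref{lem:decoder}).
\item The main result, Theorem \ref{thm:main}, determines the log-size of the best coherent-state code at fixed error probability up to $O(1)$, and attains it with polynomial complexity.
\item Theorem \ref{thm:general} covers every error probability $\e\le1/2$, and also arbitrary input states with a maximum photon number. The loss relative to the best code is then at most $2\ln(1/\e)+O(\ln n)$ nats.
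\end{itemize}
The results concern pure loss only. We make no claim for thermal noise or for the classical AWGN channel. The decoder is a noiseless quantum circuit whose size is a polynomial of large degree.

\subsection{Related work on efficient communication near capacity}
On the erasure channel, random linear codes with Gaussian elimination are within $O(1)$ bits of optimal; see the bounds in \cite{PPV}. For binary-input symmetric channels, polar codes with large kernels back off from capacity by $n^{1/2+\delta}$ bits, for any fixed $\delta>0$ \cite{GRY}. A larger exponent is obtained for the AWGN channel in \cite{FT}. We know of no earlier scheme of polynomial complexity that attains the dispersion of \eqref{eq:channel}.

The search for explicit receivers for \eqref{eq:channel} is discussed in \cite{Guha}. The receiver closest to ours is that of Wilde, Guha, Tan and Lloyd \cite{WGTL}. It achieves capacity with non-demolition vacuum tests, but uses one test for each of the exponentially many codewords. Polar codes for binary coherent-state modulation \cite{GW} can be decoded by belief propagation with quantum messages \cite{Renes}, a method recently used to generate entanglement efficiently over the pure-loss channel \cite{MPPR}. These are first-order results. Without any constraint on complexity, Wilde, Renes and Guha \cite{WRG} proved a second-order achievability bound with the dispersion $P(1+P)\ln^2(1+1/P)$ of a Gaussian ensemble. Our codewords have equal energy, which removes the factor $1+P$.

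Several of our tools are borrowed. Tree search goes back to sequential decoding \cite{Woz}, and trees labelled by hash functions are used in spinal codes \cite{spinal}. The decoder approximates the square-root measurement \cite{HJSWW} by singular value transformation \cite{GSLW}, as proposed in \cite{GLMQW,QR}. Applied directly to a codebook, those algorithms have a cost that grows as a power of the number of codewords. Writing a product of operators as a block of a matrix inverse is a device from \cite{HHL}, and our use of it resembles quantum backtracking \cite{Mont}, in which the tests are classical predicates.

\subsection{Paper outline and Notation}
Section \ref{sec:code} defines the code and Section \ref{sec:decoder} the decoder. The results are stated in Section \ref{sec:perf} and proved in Section \ref{sec:proof}, apart from the main lemma on the random code, which is proved in Section \ref{sec:lemproof}. The appendix constructs the circuits.

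\emph{Notation}: The adjoint of $X$ is $X^*$, its operator norm is $\norm{X}$, and $\preceq$ is the positive semidefinite order. We write $[M]=\{1,\dots,M\}$, and $Q$ is the Gaussian tail function. Error probabilities are averaged over equiprobable messages.

The state space of $n$ modes is $\bigoplus_{k\ge0}\Sym^k(\C^n)$, where $k$ is the total photon number. For a subspace $V\subseteq\C^n$ with orthogonal projection $\mathsf P_V$, let $\Pi_k(V)$ be the projection onto $\Sym^k(V)$. It is the restriction of $\mathsf P_V^{\otimes k}$ to $\Sym^k(\C^n)$. If $\dim V=d$, its rank is
\be
D_k(d):=\binom{d+k-1}{k},\qquad\text{and}\qquad \mu_k(d):=\frac{D_k(d-1)}{D_k(d)}=\frac{d-1}{d+k-1}\ge\frac1{k+1}\quad(d\ge2).
\label{eq:mu}
\ee
Note that $D_k(d)$ is non-decreasing in $k$, and $\mu_k(d)$ is decreasing in $k$. For a unit vector $x\in\C^n$,
\be
\ket{\sqrt{nP}\,x}=\sum_{k\ge0}\sqrt{p_k}\;x^{\otimes k},\qquad p_k=e^{-nP}\frac{(nP)^k}{k!}.
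\label{eq:coherent}
\ee

\section{The Sparse Nulling Codebook}\label{sec:code}
The parameters of the code are the block length $n\ge2$, a photon-number window $1\le k_0\le k_1$, an integer $F\ge1$, and a target size $J$ with $1\le J\le FD_{k_0}(n)$. Set
\[
\nb=n+k_1,\qquad L=n-1,\qquad \sigma=3\nb^4,\qquad \Lambda=45Fn^2\nb,
\]
and let $M$ be the least power of two that is at least $200\nb^5$.

\emph{Design matrix}: The matrix $A$ has $n$ rows and $L$ sections of $M$ columns. Its entries are independent standard complex Gaussians, multiplied by $\sigma$ and rounded to the nearest point of $\mathbb Z+i\mathbb Z$. Column $j$ of section $t$ is denoted by $a_{t,j}$.

For a non-zero subspace $V$ and a vector $a$, let $V[a]:=V\cap a^\perp$. If $a$ is orthogonal to $V$, we first replace it by the first standard basis vector that is not. Hence $\dim V[a]=\dim V-1$ in all cases.

\emph{Rate allocation}: The messages are the leaves of a tree of depth $L$, in which each node at level $t-1$ has $b_t$ children. Level $t$ has $N_t=b_1\cdots b_t$ nodes, with $N_0=1$, and there are $N:=N_L$ messages. The numbers $b_t$ play the part of the power allocation in \cite{RGV}. Let $\rho_0=1$, and for $t\in[L]$ define
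\be
\rho_t:=\frac{D_{k_0}(n-t)}{D_{k_0}(n)},\qquad Z_t:=\min\Big\{J,\frac F{\rho_t}\Big\},\qquad b_t:=\Big\lceil \frac{Z_t}{N_{t-1}}\Big\rceil .
\label{eq:alloc}
\ee

\begin{lem}\label{lem:alloc}
The allocation \eqref{eq:alloc} has the following properties.
\begin{enumerate}
\item[(a)] $J\le N<2J$, and $b_t\le F(k_0+1)$ for all $t$.
\item[(b)] $N_t\rho_t\le 2F\,N_s\rho_s$ for $0\le s\le t\le L$.
\item[(c)] If $1\le t<L$ and $b_{t+1}>1$, then $N_t\ge F/\rho_t$.
\end{enumerate}
\end{lem}
\begin{proof}
The sequence $Z_t\ge1$ is non-decreasing, and $Z_L=J$. We have $Z_t\le N_t<2Z_t$ by induction: either $b_t=1$ and $N_t=N_{t-1}$, or else $N_{t-1}<Z_t$ and $N_t<Z_t+N_{t-1}$. By \eqref{eq:mu}, $Z_1\le F(k_0+1)$ and $Z_t/Z_{t-1}\le k_0+1$ for $t\ge2$. This proves (a). Part (b) holds because $Z_t\rho_t=\min\{J\rho_t,F\}$ is non-increasing and at most $F$. In (c) we have $Z_t\le N_t<Z_{t+1}\le J$, so $Z_t=F/\rho_t$.
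\end{proof}

\emph{Column labels}: Fix the smallest field of characteristic two with at least $\max\{N,M\}$ elements, and number the nodes of each level by distinct field elements, in lexicographic order. Draw $L+1$ independent uniform polynomials of degree less than $\Lambda$ over this field, independently of $A$. Let $f_t(v)\in[M]$ be given by the first $\log_2M$ bits of the value of the $t$th polynomial at $v$. For each $t$, the values of $f_t$ on the nodes of one level are uniform and $\Lambda$-wise independent.

\emph{Encoding}: The root $o$ is assigned the subspace $V_o=\C^n$. A node $w$ at level $t$ with parent $v$ is assigned
\be
V_w:=V_v[a_{t,f_t(w)}],\qquad \dim V_w=n-t .
\ee
For a leaf $m$, the subspace $V_m$ is a line. Take the unit vector on it whose first non-zero entry is positive, and multiply by $e^{2\pi i f_{L+1}(m)/M}$. Call the result $x_m$. Message $m$ is sent as the coherent state with amplitude $\sqrt{nP/\eta}\,x_m$. Encoding consists of evaluating $n$ polynomials and finding the null space of a matrix with entries in $\mathbb Z+i\mathbb Z$.

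\section{The Channel Decoder}\label{sec:decoder}
A decoder has \emph{size} $s$ if it transfers each mode, cut off at no more than $s$ photons, to a register of qubits in the photon-number basis, and then applies at most $s$ one- and two-qubit gates and measurements.

Our decoder uses the cutoff $k_1$. It begins with the two-outcome measurement that asks whether the total photon number lies in $[k_0,k_1]$, and it declares an error if not. By \eqref{eq:coherent}, the state after a positive answer is
\be
\phi_m=\sum_{k=k_0}^{k_1}\sqrt{q_k}\;x_m^{\otimes k},
\label{eq:phi}
\ee
where $q$ is the Poisson law conditioned on the window. In the rest of this section, $q$ may be any probability vector on the window.

\subsection{The Vacuum Tests}
To each internal node $v\neq o$ and each leaf $m$, we attach the projections
\be
\Pi_v:=\sum_{k=k_0}^{k_1}\Pi_k(V_v),\qquad \Pi_m:=\phi_m\phi_m^* .
\label{eq:tests}
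\ee
They are \emph{nested}: $\Pi_w\preceq\Pi_v$ whenever $w$ is a child of $v$. The \emph{test} is the unitary that reads $v$ from a node register and flips a flag qubit on the orthogonal complement of the range of $\Pi_v$. It is carried out by an interferometer, a check that certain modes are empty, and the inverse interferometer. Appendix \ref{app:tests} shows that it can be implemented to accuracy $2^{-\ell}$ with $\mathrm{poly}(\nb,F,\ell)$ gates.

\subsection{Evolution of the List and its Consequences}
Define
\be
G_t:=\sum_{v\text{ at level }t}\Pi_v\quad(t\in[L]),\qquad \Omega_m:=\sum_{m'\ne m}\abs{\phi_m^*\phi_{m'}}^2 .
\ee
If the tests commuted, $G_t$ would count the nodes at level $t$ that pass. Nulling a uniformly random direction in a $d$-dimensional subspace multiplies the mean of $\Pi_k$ by $\mu_k(d)$. This recursion takes the place of state evolution. It predicts that the mean of $G_t$ is at most $N_t\rho_t\le2F$ throughout the window. We need a bound that holds on every state, and the next lemma supplies it.

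\begin{lem}[Main lemma]\label{lem:main}
Fix $q$. With probability at least $0.4$ over $A$ and the labels, the entries of $A$ have $O(\log\nb)$ bits and the following hold.
\begin{enumerate}
\item[(a)] For all $t\in[L]$ and $k_0\le k\le k_1$,
\[
\Big\lVert\sum_{v\text{ at level }t}\Pi_k(V_v)\Big\rVert\le\Lambda .
\]
\item[(b)] The average overlap satisfies
\[
\frac1N\sum_m\Omega_m\le 2e^2N\sum_{k=k_0}^{k_1}q_k^2\Big(\frac1{D_k(n)}+\frac{n}{FD_{k_0}(n)}\Big).
\]
\end{enumerate}
\end{lem}
The proof is in Section \ref{sec:lemproof}. Different photon numbers are orthogonal, and $\Pi_m\preceq\sum_k\Pi_k(V_m)$. So (a) gives $\norm{G_t}\le\Lambda$ for all $t$, whatever the choice of $q$. The first term in (b) is what independent codewords would give, up to a constant. The second comes from the tree structure and is reduced by increasing $F$.

\subsection{Derivation of the Decoder}
Add a node register to the optical system, and define the operator that moves one step down the tree:
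\be
S:=\sum_v\ \sum_{w\text{ child of }v}\ket w\bra v\otimes\Pi_w .
\ee
By nesting, $S^j$ for $j\geq1$ is the sum of $\ket w\bra v\otimes\Pi_w$ over pairs in which $w$ lies $j$ levels below $v$. Hence $(S^j)^*S^j$ is block diagonal in $v$, and each block is a partial sum of some $G_t$. Therefore
\be
\norm{S^j}\le\sqrt\Lambda,\qquad (I-S)^{-1}=\sum_{j=0}^LS^j,\qquad \norm{(I-S)^{-1}}\le(L+1)\sqrt\Lambda .
\label{eq:cond}
\ee
The block of $(I-S)^{-1}$ that leads from the root to the leaves is
\be
W:=\sum_m\ket m\bra o\otimes\phi_m\phi_m^* ,
\label{eq:W}
\ee
which correlates its input with every codeword. The decoder implements a multiple of $W$ by inverting $I-S$, raises its singular values to nearly one, and measures the node register. By \eqref{eq:cond}, the multiple is only polynomially small.

\begin{lem}[Decoding from nested tests]\label{lem:decoder}
Consider a tree of depth $L$ with branching numbers $b_1,\dots,b_L\le b$, and nested projections $\Pi_v$ with $\Pi_m=\phi_m\phi_m^*$ at the leaves. Suppose that $\norm{G_t}\le\Lambda$ for all $t$. For any $\xi\in(0,1/2)$, there is a circuit with $\mathrm{poly}(L,b,\Lambda,\ln(1/\xi))$ tests and other gates such that, for every leaf $m$, the circuit outputs $m$ on input $\phi_m$ with probability at least $1-4\Omega_m-\xi$.
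\end{lem}
\begin{proof}
See Appendix \ref{app:decoder}.
\end{proof}

\section{Performance of the Decoder}\label{sec:perf}
The theorems rest on two non-asymptotic bounds, one for achievability and one for the converse.

\begin{prop}\label{prop:ach}
Fix parameters as in Section \ref{sec:code}, a probability vector $q$ on the window, and $\xi\in(0,1/2)$. With probability at least $0.4$, the sparse nulling code has $N\ge J$ messages and a decoder whose error probability on the states \eqref{eq:phi} is at most
\be
120J\sum_{k=k_0}^{k_1}q_k^2\Big(\frac1{D_k(n)}+\frac{n}{FD_{k_0}(n)}\Big)+\xi .
\label{eq:ach}
\ee
The description length of the code, the encoding time (per bit of precision) and the decoder size are polynomial in $\nb$, $F$ and $\ln(1/\xi)$.
\end{prop}
\begin{proof}
Combine Lemma \ref{lem:alloc}(a), Lemma \ref{lem:main}, and Lemma \ref{lem:decoder} with $\xi/2$ in place of $\xi$. Note that $8e^2N<120J$. Implement the polynomially many tests accurately enough to change the error probability by at most $\xi/2$. The field elements have $O(\nb+\log F)$ bits, because $D_{k_0}(n)\le2^{\nb}$.
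\end{proof}

The converse is an information-spectrum bound in the style of \cite{HN}, in a form that is monotone in the photon number.

\begin{lem}\label{lem:conv}
Consider any $N$ states of $n$ modes, each having a total photon number that is stochastically dominated by a random variable $K$. Let $y_0\ge y_1\ge\dots\ge0$ be eventually zero. Then every measurement has error probability at least
\be
\expec\Big[\frac{y_K}{1+y_K}\Big]-\frac1N\sum_k y_kD_k(n).
\ee
\end{lem}
\begin{proof}
Let $Y=\sum_ky_k\Pi_k(\C^n)$, and let $\psi$ be a unit vector. The finite-rank operator $\psi\psi^*-Y$ is negative semidefinite on $\psi^\perp$, so it has at most one positive eigenvalue $\lambda$, and $\lambda\le1$. An eigenvector $z$ for $\lambda$ satisfies $(\lambda I+Y)z=(\psi^*z)\psi$ with $\psi^*z\neq0$. This gives $\psi^*(\lambda I+Y)^{-1}\psi=1$, and so
\[
\lambda=\psi^*\lambda(\lambda I+Y)^{-1}\psi\le\psi^*(I+Y)^{-1}\psi .
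\]
Hence $\psi^*T\psi\le\tr(TY)+\psi^*(I+Y)^{-1}\psi$ whenever $0\preceq T\preceq I$. By averaging, the corresponding inequality holds for mixed states.

Apply it to the $m$th state and the $m$th measurement operator $T_m$. Since $1/(1+y_k)$ is non-decreasing, the last term is at most $\expec[1/(1+y_K)]$. Now average over $m$ and use $\sum_mT_m\preceq I$.
\end{proof}

Define the dispersion $\mathsf V$ and the benchmark $B$ by
\be
\mathsf V:=P\ln^2(1+1/P),\qquad B(n,\e):=n\,g(P)-\sqrt{n\mathsf V}\,Q^{-1}(\e).
\ee

\begin{thm}\label{thm:main}
Fix $P>0$ and $\e\in(0,1)$. Consider coherent-state codes for the pure-loss channel \eqref{eq:channel} in which every codeword satisfies $\eta\norm\alpha^2\le nP$. There is a constant $c=c(P,\e)$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] Any such code with $N$ messages and error probability at most $\e$, under any measurement, has $\ln N\le B(n,\e)+c$.
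\item[(b)] There is a sparse nulling code with error probability at most $\e$ and $\ln N\ge B(n,\e)-c$, whose description length, encoding time and quantum decoder size are polynomial in $n$.
\end{enumerate}
\end{thm}

Non-classical light can have smaller photon-number fluctuations than laser light. To include it, we call a code \emph{photon-limited} if its codewords are arbitrary, possibly entangled, states of $n$ modes with at most $\lfloor nP/\eta\rfloor$ photons in total. On such states the channel acts as a beam splitter with a vacuum environment, so each photon survives independently with probability $\eta$. In the photon-limited version of our code, message $m$ is sent as $x_m^{\otimes\lfloor nP/\eta\rfloor}$.

\begin{thm}\label{thm:general}
Fix $P>0$ and $\eta\in(0,1)$. Consider either the coherent-state codes of Theorem \ref{thm:main} or the photon-limited codes. Let $N^\star(n,\e)$ be the largest size of a code in that class with error probability at most $\e$. There is a constant $c=c(P,\eta)$ such that, for all sufficiently large $n$ and all $\e\in(0,1/2]$, the class contains a code with error probability at most $\e$ and
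\be
\ln N\ge\ln N^\star(n,\e)-2\ln(1/\e)-c\ln n ,
\label{eq:general}
\ee
whose description length, encoding time and quantum decoder size are polynomial in $n$ and $\ln(1/\e)$.
\end{thm}

\emph{Remarks}:
\begin{enumerate}
\item The loss in Theorem \ref{thm:main} is at most $2c$ nats for the whole block. The rate is therefore within $O(1/n)$ of the best rate at the same $n$ and $\e$. The degrees of the polynomials do not depend on $P$ or $\e$.
\item If $\ln(1/\e)=o(n)$, the loss in \eqref{eq:general} is $o(\sqrt{n\ln(1/\e)})$. It does not affect the dispersion or the moderate-deviations behaviour of either class.
\item Take $k_0=k_1=k$ and $F=n$ in Proposition \ref{prop:ach}. It then gives at least $J$ product states $x^{\otimes k}$ that a polynomial-size circuit distinguishes with error at most $240J/D_k(n)+\xi$. Their number can be a constant fraction of the dimension of $\Sym^k(\C^n)$.
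\item With thermal noise, or on the AWGN channel, the nulled directions contain noise. The correct path no longer passes every test, and the argument does not apply.
\end{enumerate}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:general}}\label{sec:proof}

\subsection{Definitions and Estimates for the Proof}
In this subsection and the next, $K$ is Poisson with mean $nP$, and $\hat k:=nP-\sqrt{nP}\,Q^{-1}(\e)$. The positive constants $c_1,c_2,\dots$ depend only on $P$ and $\e$. We fix a constant $\Delta>0$, to be chosen in terms of them, and then take $n$ large.

Since $K$ is a sum of $n$ independent Poisson variables of mean $P$, the Berry--Esseen theorem gives
\be
\max_kp_k\le\frac{c_1}{\sqrt n},\qquad
\Pr(K\le\hat k-\Delta)\le\e-\frac{c_2\Delta-c_1}{\sqrt n},\qquad
\Pr(K\le\hat k+\Delta)\ge\e+\frac{c_2\Delta-c_1}{\sqrt n}.
\label{eq:BE}
\ee
With $\zeta:=(1+1/(3P))^{1/2}$, we have
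\be
\frac{D_{k+1}(n)}{D_k(n)}=1+\frac{n-1}{k+1}\ge\zeta^2\qquad\text{for }0\le k\le\lceil2nP\rceil .
\label{eq:growth}
\ee
For $k=\hat k+O(1)$, Stirling's formula gives $\ln D_k(n)=ng(k/n)-\frac12\ln n+O(1)$. Expanding $g$ around $P$, where $g'(P)=\ln(1+1/P)$, yields
\be
\ln\big(\sqrt n\,D_k(n)\big)=B(n,\e)+O(1).
\label{eq:stirling}
\ee

\subsection{Proof of Theorem \ref{thm:main}}
\textbf{(a)} Let $k_2=\lceil\hat k+\Delta\rceil$. In Lemma \ref{lem:conv}, take $y_k=\zeta^{k_2-k}$ for $k\le k_2$ and $y_k=0$ otherwise. By \eqref{eq:growth},
\[
\sum_ky_kD_k(n)\le D_{k_2}(n)\sum_{j\ge0}\zeta^{-j}=c_3D_{k_2}(n).
\]
Since $y/(1+y)\ge1-1/y$, we also have
\[
\expec\Big[\frac{y_K}{1+y_K}\Big]\ge\Pr(K\le k_2)-c_3\max_kp_k .
\]
If $N\ge\sqrt n\,D_{k_2}(n)$, then \eqref{eq:BE} shows that the error probability is at least
\[
\e+\frac{c_2\Delta-c_1-c_1c_3-c_3}{\sqrt n}.
\]
This exceeds $\e$ when $\Delta$ is large. So a code with error at most $\e$ has $N<\sqrt n\,D_{k_2}(n)$, and \eqref{eq:stirling} proves (a).

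\textbf{(b)} Apply Proposition \ref{prop:ach} with
\[
k_0=\lfloor\hat k-\Delta\rfloor,\qquad k_1=\lceil2nP\rceil,\qquad F=n^2,\qquad J=\sqrt n\,D_{k_0}(n),\qquad\xi=1/n,
\]
and with $q$ the law of $K$ conditioned on the window. Chebyshev's inequality gives $\Pr(K>k_1)\le1/(nP)$. The window thus has probability at least $(1-\e)/2$, and $\max_kq_k\le c_4/\sqrt n$. Using \eqref{eq:growth},
\[
J\sum_k\frac{q_k^2}{D_k(n)}\le\sqrt n\cdot\frac{c_4^2}{n}\sum_{j\ge0}\zeta^{-2j},\qquad
\frac{Jn}{FD_{k_0}(n)}\sum_kq_k^2\le\frac{c_4}{n}.
\]
So \eqref{eq:ach} is at most $c_5/\sqrt n$. Adding the probability that $K$ falls outside the window, the total error probability is at most
\[
\e-\frac{c_2\Delta-c_1-c_5}{\sqrt n}+\frac1{nP}.
\]
This is at most $\e$ when $\Delta$ is large. Finally, $\ln N\ge\ln J=B(n,\e)+O(1)$ by \eqref{eq:stirling}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:general}}
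Let $K$ be Poisson with mean $nP$ for the first class, and binomial with parameters $(\lfloor nP/\eta\rfloor,\eta)$ for the second. In each case $K$ stochastically dominates the received photon number of every admissible codeword, and its mean and variance are at most $nP$. Write $p_k=\Pr(K=k)$. Below, $c$ denotes constants that depend only on $P$ and $\eta$.

\emph{Step 1: The quantile.} Let $k_*$ be the least integer with $\Pr(K\le k_*)>\e$. Then $\Pr(K\ge k_*)\ge1/2$, so $k_*\le nP+\sqrt{2nP}$ by Chebyshev's inequality.

The law of $K$ is unimodal. If it is non-decreasing up to $k_*$, then $p_{k_*}>\e/(k_*+1)$. Otherwise it is non-increasing from $k_*$ on, and Markov's inequality gives
\[
(4nP+1)p_{k_*}\ge\Pr(k_*\le K\le4nP)\ge1/4 .
\]
In both cases $p_{k_*}\ge\e/(cn)$. For $k\le k_*$, the ratio $p_{k+1}/p_k$ lies in $[1/(cn),cn]$. Hence, for large $n$,
\be
p_{k_*+1}\ge\e/n^3,\qquad\text{and}\qquad p_{k_*-1}\ge\e/n^3\ \text{ if }k_*\ge1 .
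\label{eq:atoms}
\ee

\emph{Step 2: Converse.} In Lemma \ref{lem:conv}, take $y_k=4n^3$ for $k\le k_*+1$ and $y_k=0$ otherwise. By \eqref{eq:atoms},
\[
\expec\Big[\frac{y_K}{1+y_K}\Big]\ge\e\Big(1+\frac1{n^3}\Big)\Big(1-\frac1{4n^3}\Big)\ge\e+\frac\e{2n^3}.
\]
It follows that
\be
N^\star(n,\e)\le\frac{8n^6}{\e}\sum_{k\le k_*+1}D_k(n)\le\frac{n^c}{\e}D_{k_*+1}(n).
\label{eq:Nstar}
\ee

\emph{Step 3: Achievability.} If $k_*\le1$, then \eqref{eq:Nstar} shows that a code with one message satisfies \eqref{eq:general}. Otherwise set
\[
k_0=k_*-1,\qquad F=1,\qquad \xi=\frac\e{3n^3},\qquad J=\frac{\xi D_{k_0}(n)}{120(n+1)} .
\]
Since $D_{k_*+1}(n)\le n^2D_{k_0}(n)$, any $N\ge J$ satisfies \eqref{eq:general}. If $J<1$, one message again suffices, so assume $J\ge1$. By the Chernoff bound, we can choose $k_1=O(n+\ln(1/\e))$ with $k_1\geq k_0$ and $\Pr(K>k_1)\le\xi$. The bound \eqref{eq:ach} is then at most $2\xi$ for every $q$.

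For coherent states, apply Proposition \ref{prop:ach} with the conditioned Poisson law.

For the photon-limited code, the received state is the mixture of the states $x_m^{\otimes k}$ with weights $p_k$. Choose a code satisfying Lemma \ref{lem:main} for $q$ concentrated at $k_0$. The decoder measures the total photon number $k$. If $k$ is in the window, it runs the circuit of Lemma \ref{lem:decoder} for $q$ concentrated at $k$. Here $\Omega_m=\sum_{m'\ne m}\abs{x_m^*x_{m'}}^{2k}$ is non-increasing in $k$, so the conditional error probability is at most $2\xi$ for every such $k$.

In both cases, \eqref{eq:atoms} bounds the total error probability by
\[
\Pr(K<k_0)+3\xi\le\e-p_{k_*-1}+3\xi\le\e .
\]
This completes the proof. \hfill$\square$

\section{Proof of Lemma \ref{lem:main}}\label{sec:lemproof}

\subsection{A Useful Concentration Result}
We need the matrix Chernoff bound \cite{Tropp}, together with a version for limited independence that follows by the moment argument of \cite{SSS}.

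\begin{fact}\label{fact:chernoff}
Let $X_i$ be finitely many random $D\times D$ matrices with $0\preceq X_i\preceq I$ and $\sum_i\expec X_i\preceq\nu I$. Let $\theta\in(0,1]$ and $\tau>0$. Suppose that the $X_i$ are independent, or that $\theta\tau$ is an integer and they are $\theta\tau$-wise independent. Then
\[
\Pr\Big(\Big\lVert\sum_iX_i\Big\rVert\ge\tau\Big)\le D\exp\big(-\theta\tau+\theta(1+\theta)\nu\big).
\]
\end{fact}
\begin{proof}
Let $X=\sum_iX_i$. For independent summands, it is shown in \cite{Tropp} that
\[
\expec\tr e^{\theta X}\le\tr\exp\big((e^\theta-1)\expec X\big).
\]
The right side is at most $De^{\theta(1+\theta)\nu}$, and Markov's inequality gives the first case.

In the second case let $r=\theta\tau$. Each term in the expansion of $\tr X^r$ involves at most $r$ summands, so $\expec\tr X^r$ has the same value as under full independence. Since $(x/\tau)^r\le e^{\theta x-r}$ for $x\ge0$, we get $\expec\tr(X/\tau)^r\le De^{-r+\theta(1+\theta)\nu}$. Apply Markov's inequality again.
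\end{proof}

\subsection{Proof of Lemma \ref{lem:main}}
There are three steps. The first concerns the design matrix. The other two fix the matrix and use only the randomness of the labels. Throughout, $k_0\le k\le k_1$, so $D_k(n)\le2^{\nb}$. Note also that $\nb\ge3$.

\subsubsection*{Step 1: Every section imitates a uniformly random direction}
Call $A$ \emph{good} if its entries have modulus at most $\sigma M+1$, and
\be
\frac1M\sum_{j=1}^M\Pi_k(V[a_{t,j}])\preceq\Big(1+\frac1n\Big)\mu_k(n-t+1)\,\Pi_k(V)
\label{eq:good}
\ee
for every $k$, every $t\in[L]$, and every $V$ of the form $\C^n[a_{1,j_1}]\cdots[a_{t-1,j_{t-1}}]$. We show that $A$ is good with probability at least $0.99$.

Condition on the first $t-1$ sections, and fix $k$ and $V$. Let $d=n-t+1\ge2$ and $\mu=\mu_k(d)$. A column of section $t$ has the form $a=\sigma z+\delta$, where $z$ is standard complex Gaussian and $\norm\delta\le\sqrt n$.

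The operator $\expec\,\Pi_k(V[z])$ is supported on $\Sym^k(V)$ and has trace $D_k(d-1)$. It commutes with the unitary group of $V$, which acts irreducibly on that space. By Schur's lemma it equals $\mu\Pi_k(V)$.

To account for rounding, we use
\[
\norm{\mathsf P_{V[a]}-\mathsf P_{V[z]}}\le\frac{\sqrt n}{\sigma\norm{\mathsf P_Vz}} .
\]
Indeed, if $\mathsf P_Va\ne0$, the left side is the sine of the angle between the lines through $\sigma\mathsf P_Vz$ and $\sigma\mathsf P_Vz+\mathsf P_V\delta$. If $\mathsf P_Va=0$, the right side is at least one. Taking $k$th tensor powers multiplies the bound by at most $k$. Since $\expec\norm{\mathsf P_Vz}^{-2}=1/(d-1)\le1$, we get
\[
\expec\norm{\Pi_k(V[a])-\Pi_k(V[z])}\le\frac{k\sqrt n}{\sigma}\le\frac{1}{3n(k+1)}\le\frac{\mu}{3n}.
\]

Now apply Fact \ref{fact:chernoff} on $\Sym^k(V)$ to the $M$ independent columns, with $\theta=1/(3n)$, $\nu=(1+\theta)M\mu$ and $\tau=(1+1/n)M\mu$. As $(1+\theta)^2\le1+7/(9n)$, the probability that \eqref{eq:good} fails is at most
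\[
2^{\nb}\exp\Big(-\frac{2M\mu}{27n^2}\Big)\le2^{\nb}\exp\Big(-\frac{M}{14\nb^3}\Big).
\]
There are at most $\nb M^{\nb}$ choices of $k$, $t$ and $j_1,\dots,j_{t-1}$. Since $200\nb^5\le M<400\nb^5$, the union bound gives at most $\nb(800\nb^5)^{\nb}e^{-14\nb^2}<e^{-50}$. The bound on the entries fails with probability at most $n^2Me^{-M^2}$. This proves the claim. From now on, $A$ is a fixed good matrix.

\subsubsection*{Step 2: Showing that (a) holds}
Fix $k$, and let $H_t$ be the sum of $\Pi_k(V_v)$ over the nodes at level $t$. Define
\[
\lambda_t:=\frac{N_t\rho_t}{N_{t-1}\rho_{t-1}}=b_t\,\mu_{k_0}(n-t+1),\qquad
\Lambda_0:=1,\qquad \Lambda_t:=\Big(1+\frac1n\Big)^2\lambda_t\Lambda_{t-1}+3n\nb .
\]
By Lemma \ref{lem:alloc}(b), every product of consecutive $\lambda_t$'s is at most $2F$. Unrolling the recursion gives
\[
\Lambda_t\le2e^2F(1+3n\nb t)\le6e^2Fn^2\nb\le\Lambda .
\]

We have $\norm{H_0}=\Lambda_0$. Condition on $f_1,\dots,f_{t-1}$, and suppose that $\norm{H_{t-1}}\le\Lambda_{t-1}$. The summands of $H_t$ are then $\Lambda$-wise independent. By \eqref{eq:good} and $\mu_k\le\mu_{k_0}$, the conditional mean of $H_t$ is at most $\nu I$, where $\nu=(1+1/n)\lambda_t\Lambda_{t-1}$. Take
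\[
\theta=1/n,\qquad \tau=n\big\lceil\theta(1+\theta)\nu+2\nb\big\rceil\le\Lambda_t .
\]
Then $\theta\tau$ is an integer no larger than $\Lambda$. By Fact \ref{fact:chernoff}, the conditional probability that $\norm{H_t}>\Lambda_t$ is at most $2^{\nb}e^{-2\nb}$. Summing over $k$ and over the first level at which the bound is violated, (a) fails with probability at most
\[
nk_1(2e^{-2})^{\nb}\le\frac{\nb^2}{4}(2e^{-2})^{\nb}<0.05 .
\]

\subsubsection*{Step 3: Showing that (b) holds}
Let $m\ne m'$ be leaves. From \eqref{eq:phi}, $\phi_m^*\phi_{m'}=\sum_kq_k(x_m^*x_{m'})^k$. The relative phase supplied by $f_{L+1}$ is a uniform $M$th root of unity, independent of $f_1,\dots,f_L$. Since $M>k_1$, averaging over it removes the cross terms:
\be
\expec\abs{\phi_m^*\phi_{m'}}^2=\sum_kq_k^2\,\expec\abs{x_m^*x_{m'}}^{2k}=\sum_kq_k^2\,\expec\tr\big[\Pi_k(V_m)\Pi_k(V_{m'})\big].
\label{eq:phase}
\ee

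Let the last common ancestor $v$ of $m$ and $m'$ be at level $t$, and condition on $f_1,\dots,f_t$. Below $v$, the labels on the two paths are mutually independent and uniform, because labels are pairwise independent within a level and independent across levels. Iterating \eqref{eq:good} along one path, and using $D_k(1)=1$, gives
\[
\expec\big[\Pi_k(V_m)\mid f_1,\dots,f_t\big]\preceq\frac{e}{D_k(n-t)}\,\Pi_k(V_v).
\]
The same bound holds for $m'$. By conditional independence, the expected trace in \eqref{eq:phase} is at most $e^2/D_k(n-t)$.

For a given $m$, at most $N/N_t$ leaves $m'$ have their last common ancestor with $m$ at level $t$, and there are none unless $b_{t+1}>1$. For $t=0$, their traces sum in expectation to at most $e^2N/D_k(n)$. For $t\ge1$, Lemma \ref{lem:alloc}(c) bounds the sum by
\[
\frac{N\rho_t}{F}\cdot\frac{e^2}{D_{k_0}(n-t)}=\frac{e^2N}{FD_{k_0}(n)} .
\]
Summing over $t$ shows that $\expec\,\Omega_m$ is at most half the right side of (b). By Markov's inequality, (b) holds with probability at least $1/2$.

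The three steps together succeed with probability at least $0.99\,(0.5-0.05)>0.4$. \hfill$\square$

\appendices
\section{Implementation of the Tests}\label{app:tests}
Given a node $v$ at level $t$, compute the labels along its path. Exact Gram--Schmidt orthogonalization over $\mathbb Q(i)$ then gives orthogonal bases of $V_v$ and $V_v^\perp$, with entries of polynomial length. Normalizing gives, to any desired precision, a unitary matrix $U_v$ whose first $n-t$ columns span $V_v$. For a leaf $m$, we take the first column to be $x_m$. Givens elimination writes $U_v$, to the same precision up to a factor $\mathrm{poly}(n)$, as a product of $O(n^2)$ two-mode rotations and phase shifts in a fixed pattern \cite{Reck}. All of this is polynomial-time classical computation, and we perform it reversibly on the node register.

A rotation or phase shift by a fixed angle acts on at most two photon-number registers. We let it act as the identity when they hold more than $k_1$ photons in total. It is a unitary of dimension $O(k_1^2)$, so it has a circuit of $\mathrm{poly}(k_1)$ gates. An angle held in a register is applied one binary digit at a time, using controlled rotations by fixed angles. An error $\delta$ in $U_v$ causes an error of at most $k_1\delta$ on states with at most $k_1$ photons.

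To test an internal node, apply the interferometer $U_v^*$. Flip the flag unless the total photon number is in the window and the last $t$ modes are empty. Then apply $U_v$ and erase the computed angles.

To test a leaf, apply $U_m^*$, followed by the inverse of a fixed unitary on the first register that prepares $\sum_k\sqrt{q_k}\ket k$ from $\ket0$. Flip the flag unless all the photon-number registers are zero, and undo the other operations.

In both cases, accuracy $2^{-\ell}$ costs $\mathrm{poly}(\nb,F,\ell)$ gates.

\section{Proof of Lemma \ref{lem:decoder}}\label{app:decoder}
A circuit $U$ \emph{encodes} an operator $X$ if $X=E'UE$, where $E$ and $E'$ are specified projections. In our applications these check that ancilla qubits are zero and that the node register holds a node of a given kind. For an odd real polynomial $\chi(x)=x\,\omega(x^2)$, write $\chi(X):=X\omega(X^*X)$. This applies $\chi$ to the singular values of $X$.

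\begin{fact}[Singular value transformation \cite{GSLW}]\label{fact:qsvt}
Suppose that $U$ encodes $X$. Let $\chi$ be an odd real polynomial of degree $r$ with $\abs\chi\le1$ on $[-1,1]$. Then $\chi(X)$ is encoded by a circuit with $O(1)$ more ancilla qubits and $O(r)$ uses of $U$, $U^*$, single-qubit gates, and NOT gates controlled by $E$, by $E'$ or by a qubit.
\end{fact}

\emph{Step 1: Encoding $I-S$.} We may assume that $b$ is a power of two. Store a node as its level $t$ together with $L$ digits in base $b$, where the digits after the $t$th are zero. Apply Hadamard gates to digit $t+1$ (if $t<L$), increase $t$ by one, and apply the test if the result is a node of the tree. With projections onto valid nodes and a zero flag, this circuit encodes $S/\sqrt b$.

Let $\beta=1+\sqrt b$. With one more qubit, we can average the identity and the negative of this circuit, with weights $1/\beta$ and $\sqrt b/\beta$. The result encodes $X:=(I-S)/\beta$. The derivation of \eqref{eq:cond} used only nesting and $\norm{G_t}\le\Lambda$. So the singular values of $X$ lie in $[1/\kappa,1]$, where $\kappa:=\beta(L+1)\sqrt\Lambda$.

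\emph{Step 2: Inversion.} For a number $h\ge1$ to be chosen below, let $r_1=\lceil\kappa^2h\rceil$ and
\[
\chi_1(x):=\frac{1-(1-x^2)^{r_1}}{x\sqrt{r_1}} .
\]
This is an odd polynomial. It is bounded by one on $[-1,1]$, since its numerator is at most $\min\{1,r_1x^2\}\le\sqrt{r_1}\abs x$. On $[1/\kappa,1]$ it differs from $1/(x\sqrt{r_1})$ by at most $e^{-h}$. Hence
\[
\norm{\chi_1(X^*)-\gamma(I-S)^{-1}}\le e^{-h},\qquad\gamma:=\beta/\sqrt{r_1}.
\]
Apply Fact \ref{fact:qsvt}, and restrict the input to the root and the output to the leaves. We obtain a circuit that encodes a contraction $\widetilde W$ with
\be
\norm{\widetilde W-\gamma W}\le e^{-h},
\label{eq:Wtilde}
\ee
where $W$ is given by \eqref{eq:W}. Also $\norm{\gamma W}\le\gamma\sqrt\Lambda\le1$.

\emph{Step 3: Amplification.} Let $\xi'=\xi/4$, $r_2=\lceil4r_1\ln(1/\xi')\rceil$, and
\[
\chi_2(x):=x\sum_{j=0}^{r_2}d_j(1-x^2)^j,\qquad d_j:=4^{-j}\binom{2j}{j}.
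\]
The coefficients $d_j\in(0,1]$ are decreasing, and $\sum_{j\ge0}d_j(1-x^2)^j=1/x$ for $x\in(0,1]$. Therefore
\be
1-(1-x^2)^{r_2+1}\le\chi_2(x)\le1\qquad\text{for }x\in[0,1].
\label{eq:chi2}
\ee
In particular, $\chi_2\ge0$ on $[0,1]$, and $\chi_2(x)\ge1-\xi'$ for $\gamma/2\le x\le1$, since $\gamma^2\geq1/r_1$.

For contractions $T$ and $T'$, a telescoping sum gives
\[
\norm{T(I-T^*T)^j-T'(I-T'^*T')^j}\le(2j+1)\norm{T-T'} .
\]
Together with \eqref{eq:Wtilde}, this shows that
\be
\norm{\chi_2(\widetilde W)-\chi_2(\gamma W)}\le(r_2+1)^2e^{-h}\le\xi'
\label{eq:robust}
\ee
for a suitable $h=O(\ln(\kappa/\xi))$.

The decoder places the node register at the root, runs the circuit that Fact \ref{fact:qsvt} provides for $\chi_2(\widetilde W)$, and measures the node register. It uses $O(r_1r_2)$ tests and polynomially many other gates.

\emph{Step 4: Error probability.} The vectors $\psi_m:=\ket m\otimes\phi_m$ are orthonormal, and $W^*\psi_m=\ket o\otimes\phi_m$ is the decoder's input. In the basis $\{\psi_m\}$, the operator $WW^*$ is the Gram matrix $\Gamma$, with entries $\Gamma_{mm'}=\phi_m^*\phi_{m'}$. Consequently
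\[
\psi_m^*\,\chi_2(\gamma W)\,(\ket o\otimes\phi_m)=f(\Gamma)_{mm},\qquad f(u):=\sqrt u\,\chi_2(\gamma\sqrt u).
\]
The eigenvalues of $\Gamma$ lie in $[0,\gamma^{-2}]$. On this interval we claim that
\be
f(u)\ge(1-\xi')\Big(1+\frac{u-1}2-2(u-1)^2\Big).
\label{eq:quadratic}
\ee
For $u<1/4$, the right side is negative and the left side is not. For $u\ge1/4$, \eqref{eq:chi2} gives $f(u)\ge(1-\xi')\sqrt u$, and
\[
\sqrt u=\frac{1+u}2-\frac{(\sqrt u-1)^2}2\ge1+\frac{u-1}2-\frac{(u-1)^2}2 .
\]
This proves \eqref{eq:quadratic}.

Since $\Gamma_{mm}=1$ and $[(\Gamma-I)^2]_{mm}=\Omega_m$, we obtain $f(\Gamma)_{mm}\ge1-\xi'-2\Omega_m$. By \eqref{eq:robust}, the amplitude $z$ with which the actual circuit produces $\psi_m$, with all ancillas zero, has real part at least $1-2\xi'-2\Omega_m$. The probability of the outcome $m$ is therefore at least
\[
\abs z^2\ge2\,\mathrm{Re}\,z-1\ge1-4\Omega_m-\xi .
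\]
This completes the proof. \hfill$\square$

\end{document}
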